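# Minimax Rates for Optimizing Simulations with Threshold Jumps Using Partial Common Random Numbers

Claude

*Autonomous unpublished manuscript*

Common Random Numbers give gradient-free stochastic approximation the rate $n^{-1/2}$ when sample paths are smooth, but typically only $n^{-2/5}$ when they jump. We determine how much of this loss can be recovered by an optimizer who sees only loss measurements and can only choose which of two seeds to reuse in each run. The loss is strongly convex with three bounded derivatives. The jumps are penalties, bounded away from zero, that are triggered by a threshold parameter. Their locations have bounded densities given either seed, and their dependence on the first seed has a known covering dimension $D\ge 1$. For this class, the minimax root mean square error after an expected $n$ runs has order $(\log n/n)^{1/2}$ if $D=1$ and $n^{-2D/(5D-1)}$ if $D>1$. A version of Simultaneous Perturbation Stochastic Approximation that learns which seeds to combine attains these rates. The minimax rate returns to $n^{-2/5}$ if the seed pairs are fixed in advance, or if the dimension condition or either density condition is removed.

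(*Partial Common Random Numbers; Simultaneous Perturbation Stochastic Approximation (SPSA); Discontinuous Sample Paths; Minimax Lower Bounds*)

## 1. Introduction

Suppose the parameters of a system must be tuned with a simulation program whose code cannot be inspected. The user supplies parameter values and seeds, and the program returns one measurement of the loss. Kleinman, Spall, and Naiman (1999) showed that control of the seeds is valuable in this situation. If the two runs in each iteration of SPSA (Spall 1992) use Common Random Numbers (CRN), the error after $n$ runs improves from order $n^{-1/3}$ to order $n^{-1/2}$. They also tested *Partial* Common Random Numbers (PCRN), where two runs agree in only some of their random inputs, and observed errors between those of CRN and of independent sampling.

Their proof expands the sample path in a Taylor series, so it does not cover costs that jump, such as a penalty for missing a deadline. For such costs, central differences with CRN typically give the rate $n^{-2/5}$ (see Glynn 1989, L'Ecuyer and Perron 1994, and L'Ecuyer and Yin 1998). Cao et al. (2026) recently proved matching lower bounds for paired outputs with a fixed coupling. At the coupling strength produced by jumps, their optimal objective gap is $n^{-4/5}$, which corresponds to this rate.

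Gradients of discontinuous models can be estimated at rate $n^{-1/2}$ by conditioning (Gong and Ho 1987, L'Ecuyer et al. 2022), by generalized likelihood ratios (Peng et al. 2018), or by boundary corrections (Lakshtanov 2026). These methods use the structure of the model and the values of its random inputs. Our user has neither.

We show that deliberate use of PCRN passes the $n^{-2/5}$ barrier for a class of simulations with threshold jumps, and we find exactly how far it can go. Suppose the program accepts two seeds, one for each of two substreams. Then $N$ seeds of each kind define $N^2$ scenarios, many of which share a substream. We keep full CRN inside each finite difference and use partial sharing *between* differences.

The statistical benefit of averaging over all pairs is known. It gives root-$N$ density estimates for functions of several observations (Frees 1994, Giné and Mason 2007) and underlies the root-$N$ rate of the maximum rank correlation estimator (Sherman 1993). In simulation, however, each pair costs runs. Evaluating a preselected subset of pairs, as in an incomplete U-statistic (Blom 1976), turns out to give no improvement in rate. The optimizer has to *find* the few pairs whose paths jump near the current iterate. Our contribution is to determine the cost of this search, with matching upper and lower bounds.

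The search resembles the problem of matching nuts and bolts (Alon et al. 1994), since seeds of one kind can be compared only through seeds of the other. Our solution borrows hierarchies of nets from proximity search (Krauthgamer and Lee 2004), the conversion of mistake bounds into error probabilities (Littlestone 1989, Helmbold and Warmuth 1995), and the weighting of Horvitz and Thompson (1952). The lower bounds add a search problem to the usual two-point construction for density estimation (Stone 1980, Tsybakov 2009).

Section 2 gives the assumptions, the algorithm, and the results. Section 3 illustrates them with a two-phase model and with the simulations that force the lower bounds. Section 4 concludes, and Appendix A contains the proofs.

## 2. Stochastic Approximation and Partial Common Random Numbers

We first describe the problem and the usual CRN algorithm. We then construct the new gradient estimate and state its consequences.

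### 2.1. Stochastic Approximation Background

Let $X$ and $Y$ be independent random elements of arbitrary measurable spaces. We call them seeds, and each stands for an entire substream. The loss to be minimized over $\Theta=[-1,1]^p$ is

$$L(\theta)=E[f(\theta,X,Y)],$$

and $g$ is its gradient.

Let $X_1,X_2,\ldots$ and $Y_1,Y_2,\ldots$ be independent copies of the seeds. A *run* specifies $(\theta,i,j)$ with $\theta\in R^p$ and returns $f(\theta,X_i,Y_j)$. An algorithm may randomize, and may choose each run and its stopping time using all earlier outputs. It does not observe the seeds, their distributions, or the form of $f$. Only runs are counted as cost.

Write $\theta=(\theta_1,\theta')$. Fix an integer $r\ge2$ and real numbers $D\ge1$ and $K\ge1$, all known to the algorithm.

**Assumption (A1).** *On $(-2,2)^p$, the partial derivatives of $L$ of orders $1,\ldots,r+1$ are continuous and bounded in absolute value by $K$, and the Hessian has eigenvalues at least $1/K$. There is a point $\theta^*\in\Theta$ with $g(\theta^*)=0$.*

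**Assumption (A2).** *For some integer $1\le J\le K$,*

$$f(\theta,x,y)=f_0(\theta,x,y)+\sum_{j=1}^J f_j(\theta,x,y)\,1\{T_j(\theta',x,y)>\theta_1\}. \tag{2.1}$$

*All the $f_j$ and $T_j$ are measurable, bounded in absolute value by $K$, and $K$-Lipschitz in $\theta\in R^p$. Also, $f_j\ge1/K$ for $j\ge1$.*

**Assumption (A3).** *For every $j$ and $\theta'$:*

*(a) for every $x$, the variable $T_j(\theta',x,Y)$ has a density bounded by $K$;*

*(b) for every $y$, the variable $T_j(\theta',X,y)$ has a density bounded by $K$.*

**Assumption (A4).** *For every $\theta'$ and $0<\epsilon\le1$, the space of first seeds can be covered by at most $K\epsilon^{-D}$ sets such that any $x,x'$ in the same set satisfy*

$$|T_j(\theta',x,y)-T_j(\theta',x',y)|\le\epsilon\quad\text{for all }j\text{ and }y.$$

The case $r=2$ is the order of smoothness used by Kleinman et al. (1999). In (A2), one may think of $\theta_1$ as a due date or capacity and of $f_j$ as the penalty for exceeding it. Assumption (A3) says that neither seed alone pins down a jump.

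Assumption (A4) holds, for suitable $K$, when the first substream affects the $T_j$ in a Lipschitz way through $D$ bounded quantities. These quantities need not be observable, and no such condition is placed on the second substream. We assume no continuity or monotonicity in the random numbers themselves.

Let $\mathcal C$ be the class of simulations satisfying (A1)–(A4), and define the minimax mean square error

$$R_n=\inf\ \sup_{\mathcal C}\ E\|\hat\theta-\theta^*\|^2 .$$

The infimum is over algorithms whose expected number of runs is at most $n$ on every member of the class. Throughout, $C$ denotes a constant depending only on $p,r,D,K$, whose value may change between occurrences. The constants implied by $\asymp$ have the same dependence.

We use the projected SPSA recursion

$$\hat\theta_{k+1}=\Pi_\Theta\big(\hat\theta_k-a_k\Delta_kZ_k\big),\qquad a_k=5rK/k, \tag{2.2}$$

started at any $\hat\theta_1\in\Theta$. The components of $\Delta_k$ are independent symmetric $\pm1$ variables, and $Z_k$ estimates $\Delta_k^Tg(\hat\theta_k)$.

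Let $t_0,\ldots,t_r$ be equally spaced from $-1$ to $1$. Choose weights $\gamma_l$ with $\sum_l\gamma_lP(t_l)=P'(0)$ for all polynomials $P$ of degree at most $r$. For given $\theta$, $\Delta$, and $c>0$, put

$$G(x,y)=\frac1c\sum_{l=0}^r\gamma_l\,f(\theta+ct_l\Delta,x,y). \tag{2.3}$$

For $r=2$ this is the central difference. Ordinary SPSA with CRN takes $Z_k=G(X_k,Y_k)$, whose variance can have order $1/c$ when paths jump.

### 2.2. Using Partial Common Random Numbers to Reduce Variance

Fix $\theta\in\Theta$ and $\Delta\in\{-1,1\}^p$. Let $\kappa=1+K\sqrt p$ and $0<c\le1/(2\kappa)$, and define

$$w=(\kappa c)^{1/D},\qquad 
\Lambda(c)=\begin{cases}\log(1/c)&\text{if }D=1,\\ c^{-(1-1/D)}&\text{if }D>1.\end{cases}$$

Thus $\kappa c\le w\le1$. The *margin* of a pair of seeds is

$$m(x,y)=\min_j|T_j(\theta',x,y)-\theta_1|\in[0,2K].$$

Only pairs with small margin can make $G$ large. We build a *screen* that finds most such pairs while examining each seed separately.

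**Probes.** For $0<t\le16K$, divide $[\theta_1-t,\theta_1+t]$ into $\lceil16K^3t\rceil$ equal intervals. Run the pair $(x,y)$ at their endpoints, holding $\theta'$ fixed. The *probe* $(x,y,t)$ answers yes if the output falls by more than $1/(2K)$ across one of these intervals.

Lemma A.1 shows that yes implies $m(x,y)\le t$ and no implies $m(x,y)\ge t$. Bisection therefore gives a value $\tilde m(x,y)\in[0,2K]$ within $w$ of $m(x,y)$, using at most $C\log(1/c)$ runs.

**The table.** Draw a list $\mathcal B$ of $\lceil\log^2(1/c)/(cw)\rceil$ fresh second seeds, and call its first member $b_1$. We maintain a list $\mathcal A$ of stored first seeds, together with $\tilde m(s,b)$ for all $s\in\mathcal A$ and $b\in\mathcal B$. Put

$$\tilde d(s,s')=\max_{b\in\mathcal B}|\tilde m(s,b)-\tilde m(s',b)|.$$

Let $\rho_\ell=2^{\ell+2}w$, and let $\bar\ell$ be the least $\ell\ge0$ with $\rho_\ell\ge2K$. Then $\rho_{\bar\ell}\le4K$. Starting from $\mathcal A_{-1}=\mathcal A$, choose a maximal subset $\mathcal A_\ell\subseteq\mathcal A_{\ell-1}$ whose pairwise $\tilde d$-distances exceed $\rho_\ell$, for $\ell=0,\ldots,\bar\ell$. Give each member of $\mathcal A_{\ell-1}$ a parent in $\mathcal A_\ell$ at distance at most $\rho_\ell$.

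If $\mathcal A$ is nonempty, this produces a tree with a single root at level $\bar\ell$. Here and below, arbitrary choices are made by a fixed rule.

**Screening a first seed $x$.** Compute $\tilde m(x,b_1)$. The candidates are the $s\in\mathcal A$ with

$$|\tilde m(s,b_1)-\tilde m(x,b_1)|\le3w.$$

Repeat the following step as long as there are candidates $s,s'$ and a seed $b\in\mathcal B$ with $\tilde m(s',b)-\tilde m(s,b)>4w$. Probe $(x,b,t)$, where $t$ is the midpoint of these two values. Delete $s'$ from the candidates if the answer is yes, and delete $s$ otherwise.

At the end, select a remaining candidate and let $\lambda(x)\in\mathcal A_0$ be its parent. If there were no candidates, leave $\lambda(x)$ undefined.

**Screening a second seed $y$.** A node $s$ at level $\ell\ge0$ *passes* if the probe $(s,y,4\rho_\ell)$ answers yes. Probe the root, and then the children of every passing node, down to level $0$. Let $\Gamma(y)$ be the set of level-$0$ nodes that are reached and pass.

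The pair $(x,y)$ is called *active* if $\lambda(x)$ is defined and belongs to $\Gamma(y)$. When $\mathcal A$ is empty, all pairs are inactive.

**Training the screen.** Start with $\mathcal A$ empty and perform $n_0=\lceil1/(c^2w)\rceil$ rounds. In round $i$, draw a fresh pair $(x_i,y_i)$, screen both seeds, and probe $(x_i,y_i,w)$. Call the round a *mistake* if this probe answers yes but the pair is inactive. After a mistake, add $x_i$ to $\mathcal A$, fill in its row of the table, and rebuild the tree. Finally, keep the screen that was in force at the start of a uniformly chosen round.

**The estimate.** Draw $N\ge1/c$ fresh seeds of each kind, indexed here by $1,\ldots,N$, and screen each of them once. This classifies all $N^2$ pairs without further runs. Select the pairs independently, with probabilities

$$\pi_{ij}=\begin{cases}1/(cN)&\text{if }(X_i,Y_j)\text{ is active},\\ w/(cN)&\text{otherwise.}\end{cases}$$

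Evaluate (2.3) on the selected pairs and return

$$Z=\frac1{N^2}\sum_{(i,j)\text{ selected}}\frac{G(X_i,Y_j)}{\pi_{ij}}. \tag{2.4}$$

**Theorem 2.1.** *Under (A2)–(A4),*

$$E[Z]=E[G(X,Y)]\qquad\text{and}\qquad \mathrm{Var}(Z)\le C/N.$$

*The expected number of runs, including training, is at most*

$$C\big[N\Lambda(c)+c^{-3}\log^3(1/c)\big].$$

For large batches, then, the product of variance and cost is $O(\Lambda(c))$, compared with $O(1/c)$ for ordinary CRN.

**Corollary 2.1.** *Assume (A1)–(A4). In (2.2), compute $Z_k$ by (2.4) at $(\hat\theta_k,\Delta_k)$, using a newly trained screen and*

$$c_k=k^{-2}/(2\kappa),\qquad N_k=\lceil c_k^{1/2-2r}\rceil .$$

*Then $E\|\hat\theta_k-\theta^*\|^2\le Ck^{-4r}$. The expected number of runs in the first $k$ iterations is at most $Ck^{4r}\Lambda(c_k)$.*

The next theorem shows that no other use of the two seeds gives a better rate over $\mathcal C$.

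**Theorem 2.2.** *There is a constant $K_0(p,r,D)$ such that, for $K\ge K_0$ and $n\to\infty$,*

$$R_n\asymp\begin{cases}\dfrac{\log n}{n}&\text{if }D=1,\\[2mm] n^{-2r/(2r+1-1/D)}&\text{if }D>1.\end{cases} \tag{2.5}$$

*The algorithm of Corollary 2.1 attains these orders.*

The improvement requires both adaptive pairing and each of the conditions in (A3) and (A4).

**Theorem 2.3.** *Let $K\ge K_0$. The minimax mean square error has order $n^{-2r/(2r+1)}$ after any one of the following changes.*

*(i) The algorithm must select at most $n$ seed pairs before seeing any output. It may then run those pairs any finite number of times, at adaptively chosen parameter values.*

*(ii) Either (A3)(a) or (A3)(b) is removed from the definition of $\mathcal C$.*

*(iii) Assumption (A4) is removed from the definition of $\mathcal C$.*

*In each case, (2.2) with $Z_k=G(X_k,Y_k)$ and $c_k=k^{-1/(2r+1)}/(2\kappa)$ attains this order.*

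The rate in Theorem 2.3 is the classical one. Part (i) covers independent sampling, CRN with arbitrary reuse of whole scenarios, and every preassigned pattern of shared substreams.

## 3. Analytical Illustration of Results

### 3.1. Introduction

Consider a job with two phases, each simulated from its own substream. Let $U(X)$ and $V(Y)$ be the deviations of the phase durations from their planned values. Suppose both lie in $[-1,1]$ and have bounded densities, one of which has $r$ continuous derivatives on the line. For a scalar time allowance $\theta$, take

$$f(\theta,x,y)=h\min(\theta^2,4)+1\{U(x)+V(y)>\theta\}.$$

If $h$ and then $K$ are large enough, (A1)–(A4) hold with $D=1$. The sets in (A4) are obtained by grouping first seeds according to the value of $U$. Each phase may consume any number of random numbers, in any manner.

More generally, suppose the first phase passes a state in $[0,1]^D$ to the second, and the $T_j$ are uniformly Lipschitz in this state. Then (A4) holds with that $D$. In such models the exponent reflects the dimension of the state passed between the phases.

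### 3.2. A Least Favorable Family

We now construct the simulations used for the lower bounds. Let $c>0$ be small, let $M\ge2$ be an integer, and suppose that $\tau=(M-1)c\le1$. The seeds are

$$x=(u,\alpha),\qquad y=(v,\beta,\xi),$$

with all five components independent. The position $u$ is uniform on $[0,1]$ and $v$ is uniform on $[-2,3]$. The *colors* $\alpha$ and $\beta$ are uniform on $\{1,\ldots,M\}$. The *coin* $\xi\in\{-1,1\}$ has mean $c^r$ in one simulation, denoted $P_+$, and mean $-c^r$ in the other, denoted $P_-$.

Fix a smooth function $\psi$ supported in $(-1,1)$, with $|\psi|\le1$, $\int\psi=0$, and $\psi=1$ on $[-1/10,1/10]$. Define

$$\bar q(t)=\begin{cases}M/2&\text{if }|t|\le c,\\ 1/2&\text{if }c<|t|\le\tau,\\ 1&\text{if }|t|>\tau,\end{cases}$$

$$q_{\pm1}(t)=\bar q(t)\pm\frac M4\psi(t/c),\qquad q_0(t)=\frac{M-\bar q(t)}{M-1}.$$

For $e\in\{-1,0,1\}$, the function $q_e$ is at least $1/2$, equals $1$ outside $[-\tau,\tau]$, and has integral $2\tau$ over that interval. Let $\phi_e$ be the inverse of $t\mapsto-\tau+\int_{-\tau}^tq_e$. Then $\phi_e$ is increasing and $2$-Lipschitz, and it is the identity outside $[-\tau,\tau]$. Set

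$$T(x,y)=\begin{cases}\phi_\xi(u-v)&\text{if }\alpha=\beta,\\ \phi_0(u-v)&\text{if }\alpha\ne\beta,\end{cases}
\qquad f(\theta,x,y)=f_0(\theta)+1\{T(x,y)>\theta_1\}. \tag{3.1}$$

Here $f_0(\theta)=\|\theta\|^2/2+\theta_1/5$ on $[-2,2]^p$. Elsewhere, $f_0$ takes its value at the nearest point of that cube.

### 3.3. Interpretation of Results

The two minimizers in (3.1) are $c^r/10$ apart, and distinguishing the simulations takes on the order of $c^{-2r}$ coins. A run depends on a coin only if the colors agree and $|u-v|\le\tau$. Finding the right color takes on the order of $M$ runs, and (A4) permits $M$ of order $c^{-(1-1/D)}$. When $D=1$ we use only two colors, but matching positions from binary outputs takes on the order of $\log(1/c)$ runs.

Appendix A makes these statements precise. In both cases a coin costs order $\Lambda(c)$ runs, which is also the cost of screening one seed. Table 1 lists the resulting rates.

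**Table 1. Minimax Orders for Three Bounded Derivatives ($r=2$)**

| Setting | Root mean square error | Runs for error $\varepsilon$ |
|---|---|---|
| Adaptive pairing, $D=1$ | $(\log n/n)^{1/2}$ | $\varepsilon^{-2}\log(1/\varepsilon)$ |
| Adaptive pairing, $D=2$ | $n^{-4/9}$ | $\varepsilon^{-9/4}$ |
| Adaptive pairing, $D=3$ | $n^{-3/7}$ | $\varepsilon^{-7/3}$ |
| Adaptive pairing, without (A4) | $n^{-2/5}$ | $\varepsilon^{-5/2}$ |
| Pairs fixed in advance, any $D$ | $n^{-2/5}$ | $\varepsilon^{-5/2}$ |

## 4. Conclusions

For simulations satisfying (A1)–(A4), adaptively recombining two substreams gives a strictly better minimax exponent than reusing whole scenarios. When $D=1$, it recovers the rate that Kleinman et al. (1999) obtained for smooth paths, except for a factor $\sqrt{\log n}$ that no algorithm in this model can remove. For $D>1$, the unavoidable loss is the power of $n$ given by (2.5).

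These results concern orders of convergence for fixed $p$. We have not optimized the constants or tested the algorithm numerically. Adaptation to unknown $D$, the use of more than two substreams, and jumps that no single parameter controls remain open.

## A. Proofs for the Partial CRN Setting

We prove the upper bounds first, using the notation of §2.2, and then analyze the family in §3.2.

**Lemma A.1.** *Under (A2), a probe $(x,y,t)$ uses at most $C$ runs. The answer yes implies $m(x,y)\le t$, and the answer no implies $m(x,y)\ge t$. Moreover,*

$$|G(x,y)|\le C+\frac Cc\,1\{m(x,y)\le\kappa c\}. \tag{A.1}$$

*Proof.* A probe uses at most $C$ intervals, each of length at most $1/(8K^3)$. By (2.1), the change in output across an interval $(t',t'']$ is

$$-\sum_{j\ge1} f_j\big((t',\theta'),x,y\big)\,1\{t'<T_j\le t''\}$$

plus a remainder of absolute value at most $(J+1)K/(8K^3)\le1/(4K)$. Since $f_j\ge1/K$, the answer is yes exactly when some $T_j$ lies in $(\theta_1-t,\theta_1+t]$. This proves both implications.

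Moving from $\theta$ to $\theta+ct_l\Delta$ changes each $T_j-\theta_1$ by at most $\kappa c$. If $m>\kappa c$, no indicator changes, so $f$ changes by at most $Cc$. In all cases $f$ changes by at most $C$. Since $\sum_l\gamma_l=0$, (A.1) follows. □

By (A3), the variables $m(x,Y)$ and $m(X,y)$ have densities bounded by $2JK$, for every $x$ and $y$. We call these the *density bounds*. We also use the inequalities

$$w^{-D}\le1/c,\qquad \bar\ell+1\le C\log(1/c),\qquad \log(1/c)+\frac wc+\sum_{\ell=0}^{\bar\ell}\rho_\ell^{1-D}\le C\Lambda(c), \tag{A.2}$$

which follow directly from the definitions.

For any two first seeds, define

$$d(x,x')=\max_{b\in\mathcal B}|m(x,b)-m(x',b)|.$$

On stored seeds, $|d-\tilde d|\le2w$. Two seeds in the same set of the cover in (A4) have $d\le\epsilon$. Hence, for $0<\epsilon\le1$,

$$\text{a set with all pairwise $d$-distances greater than $\epsilon$ has at most $K\epsilon^{-D}$ members.} \tag{A.3}$$

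**Lemma A.2.** *The expected number of mistakes during training is at most $C/c$.*

*Proof.* Call round $i$ *new* if $d(x_i,s)>w$ for every seed $s$ stored at the start of that round. Each mistake stores its first seed. The seeds from mistakes in new rounds are therefore more than $w$ apart. By (A.3), there are at most $Kw^{-D}\le K/c$ such mistakes.

Now suppose round $i$ is not new, and let $s^*$ be a stored seed with $d(x_i,s^*)\le w$. Then $s^*$ is an initial candidate for $x_i$. A candidate $s$ can be deleted by a probe $(x_i,b,t)$ in only two ways:

$$\tilde m(s,b)>t+2w\ \text{ and }\ m(x_i,b)\le t,\qquad\text{or}\qquad \tilde m(s,b)<t-2w\ \text{ and }\ m(x_i,b)\ge t.$$

Either implies $d(x_i,s)>w$. Thus $s^*$ is never deleted, and the selected candidate $s$ satisfies $\tilde d(s,s^*)\le4w=\rho_0$.

Let $s_\ell$ be the ancestor of $s$ at level $\ell$. Since $\tilde d(s,s_\ell)\le\rho_0+\cdots+\rho_\ell=2\rho_\ell-\rho_0$, we obtain

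$$d(x_i,s_\ell)\le2\rho_\ell+3w,\qquad 0\le\ell\le\bar\ell.$$

If the round is a mistake, then $m(x_i,y_i)\le w$ and some $s_\ell$ fails its probe. For that ancestor $m(s_\ell,y_i)\ge4\rho_\ell$. Since $\rho_\ell\ge4w$,

$$|m(s_\ell,y_i)-m(x_i,y_i)|\ge4\rho_\ell-w>d(x_i,s_\ell). \tag{A.4}$$

To bound the probability of (A.4), put

$$Q(x,x')=P\big(|m(x,Y)-m(x',Y)|>d(x,x')\ \big|\ \mathcal B\big),\qquad Q^*=\max_{i,i'\le n_0}Q(x_i,x_{i'}).$$

For fixed $x,x'$, the distance $d(x,x')$ is the maximum of $|\mathcal B|$ independent copies of $\zeta=|m(x,Y)-m(x',Y)|$. If $F$ is the distribution function of $\zeta$, then $P(F(\zeta)<1-t)\le1-t$ for $0\le t\le1$. It follows that

$$P(Q(x,x')>t)\le e^{-t|\mathcal B|}.$$

The training seeds are independent of $\mathcal B$. A union bound and integration over $t$ therefore give

$$E[Q^*]\le\frac{1+2\log n_0}{|\mathcal B|}.$$

Condition on $\mathcal B$, on $x_1,\ldots,x_{n_0}$, and on $y_1,\ldots,y_{i-1}$. This determines whether round $i$ is new. If it is not, it also determines the ancestors $s_\ell$, all of which are training seeds. Since $y_i$ is fresh, the conditional probability of a mistake is then at most $(\bar\ell+1)Q^*$.

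The expected number of mistakes in rounds that are not new is thus at most

$$n_0(\bar\ell+1)\frac{1+2\log n_0}{|\mathcal B|}\le Cn_0cw\le C/c.\qquad\square$$

**Lemma A.3.** *Let $(X,Y)$ be independent of the training. With probabilities taken over the training as well,*

$$P\big((X,Y)\text{ is active}\big)\le Cw,\qquad P\big(m(X,Y)\le w,\ (X,Y)\text{ is inactive}\big)\le Ccw. \tag{A.5}$$

*Screening $X$ and $Y$ takes at most $C\Lambda(c)$ runs in expectation. Training takes at most $Cc^{-3}\log^3(1/c)$ runs in expectation.*

*Proof.* An active pair satisfies $m(\lambda(X),Y)\le16w$. Conditioning on $X$ and the screen and applying the density bounds gives the first inequality.

Since $m(X,Y)=w$ has probability zero, the second probability in (A.5) equals the probability of a mistake in a uniformly chosen round. By Lemma A.2, this is at most $C/(cn_0)\le Ccw$.

Next, condition on any screen that is independent of $(X,Y)$. A stored seed $s$ is a candidate for $X$ only if $|m(X,b_1)-m(s,b_1)|\le5w$, an event of probability at most $Cw$. Each probe after the initial bisection deletes a candidate. The expected cost of screening $X$ is therefore at most

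$$C\log(1/c)+Cw|\mathcal A|.$$

Distinct members of $\mathcal A_\ell$ have $d>\rho_\ell-2w\ge\rho_\ell/2$. By (A.3) and $\rho_\ell\le4K$, we have $|\mathcal A_\ell|\le C\rho_\ell^{-D}$. A node at level $\ell<\bar\ell$ is probed with $Y$ only if its parent passes, which has probability at most $C\rho_{\ell+1}$. The expected cost of screening $Y$ is therefore at most

$$C+C\sum_{\ell=0}^{\bar\ell}\rho_\ell^{1-D}.$$

Lemma A.2 gives $E|\mathcal A|\le C/c$ in every round. By (A.2), both screening costs are at most $C\Lambda(c)$ in expectation. This holds for the retained screen and for each training round.

Finally, $\Lambda(c)\le(w/c)\log(1/c)$, so the rounds cost at most $Cn_0\Lambda(c)\le Cc^{-3}\log(1/c)$ in expectation. The expected cost of filling the table is at most

$$\frac Cc\,|\mathcal B|\log(1/c)\le Cc^{-3}\log^3(1/c).\qquad\square$$

**Proof of Theorem 2.1.** Let $\mathcal G$ be the sigma field generated by the training and the $2N$ fresh seeds. Then

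$$E[Z\mid\mathcal G]=\bar G:=N^{-2}\sum_{i,j}G(X_i,Y_j),$$

which proves the statement about the mean. By (A.1) and the density bounds,

$$|E[G(x,Y)]|\le C,\qquad |E[G(X,y)]|\le C,\qquad E[G(X,Y)^2]\le C/c. \tag{A.6}$$

Two terms of $\bar G$ with no seed in common are independent. Two terms with exactly one seed in common have covariance at most $C$, by (A.6). Since $N\ge1/c$,

$$\mathrm{Var}(\bar G)\le\frac CN+\frac C{cN^2}\le\frac CN.$$

Because $\kappa c\le w$, inequalities (A.1) and (A.5) give

$$E\big[G^2\,1\{\text{inactive}\}\big]\le C+Cc^{-2}\,cw\le Cw/c.$$

The selections are conditionally independent, so

$$E[\mathrm{Var}(Z\mid\mathcal G)]\le\frac1{N^4}\sum_{i,j}E\Big[\frac{G(X_i,Y_j)^2}{\pi_{ij}}\Big]
\le\frac1{N^2}\Big(cN\cdot\frac Cc+\frac{cN}w\cdot\frac{Cw}c\Big)\le\frac CN.$$

Adding the two variance bounds gives $\mathrm{Var}(Z)\le C/N$.

By (A.5), the expected number of selected pairs is at most $CNw/c\le CN\Lambda(c)$. Each needs at most $r+1$ runs. Lemma A.3 accounts for screening and training. □

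**Lemma A.4.** *Assume (A1), and let $0<\nu\le4r$ and $0<c_k\le1/(2\kappa)$. Suppose that, given the past and $\Delta_k$, the variable $Z_k$ has the mean of (2.3) at $(\hat\theta_k,\Delta_k,c_k)$ and has variance at most $v_k$. If*

$$c_k^{2r}+v_k/k\le Ck^{-\nu},$$

*then the iterates (2.2) satisfy $E\|\hat\theta_k-\theta^*\|^2\le Ck^{-\nu}$.*

*Proof.* By Taylor's theorem applied to $L$, the conditional mean of $Z_k$ is within $Cc_k^r$ of $\Delta_k^Tg(\hat\theta_k)$. Also, $E[\Delta_k\Delta_k^T]=I$. On $\Theta$, Assumption (A1) gives

$$(\theta-\theta^*)^Tg(\theta)\ge\|\theta-\theta^*\|^2/K,\qquad\|g(\theta)\|\le C\|\theta-\theta^*\|.$$

Write $\mathcal E_k=E\|\hat\theta_k-\theta^*\|^2$. Projection does not increase the distance to $\theta^*$, so

$$\begin{aligned}
\mathcal E_{k+1}&\le\Big(1-\frac{2a_k}K\Big)\mathcal E_k+Ca_kc_k^r\mathcal E_k^{1/2}+Ca_k^2\big(\mathcal E_k+c_k^{2r}+v_k\big)\\
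&\le\Big(1-\frac{5r}k+\frac C{k^2}\Big)\mathcal E_k+Ck^{-\nu-1}.
\end{aligned}$$

The second line uses $Cc_k^r\mathcal E_k^{1/2}\le\mathcal E_k/K+KC^2c_k^{2r}/4$.

For $k$ at least a constant $k_0$, the coefficient of $\mathcal E_k$ lies between $0$ and $1-(\nu+1)/k$. For a sufficiently large constant $H$, the bound $\mathcal E_k\le Hk^{-\nu}$ then implies

$$\mathcal E_{k+1}\le Hk^{-\nu}(1-\nu/k)\le H(k+1)^{-\nu}.$$

Since $\mathcal E_k\le4p$, we can also choose $H$ to cover all $k\le k_0$. Induction completes the proof. □

**Proof of Corollary 2.1.** We have $N_k\asymp k^{4r-1}$ and $c_k^{2r}\asymp k^{-4r}$. Theorem 2.1 and Lemma A.4, with $\nu=4r$, give the error bound.

Since $r\ge2$, we have $N_k\ge c_k^{-7/2}$, so training in iteration $k$ costs at most $CN_k$ runs in expectation. The whole iteration therefore costs at most $CN_k\Lambda(c_k)$. Summing over iterations gives the stated total. □

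We turn to the lower bounds. From here on, $c$, $M$, and $\tau$ are those of §3.2.

**Lemma A.5.** *For $K\ge K_0(p,r,D)$ and all sufficiently small $c$, both simulations (3.1) satisfy (A1)–(A3). Their minimizers are $(\pm c^r/20,0,\ldots,0)$. They also satisfy (A4) if*

$$2\le M\le M_D:=1+\lceil c^{-(1-1/D)}\rceil.$$

*Proof.* Assumption (A2) holds with $J=1$ and $f_1=1$, since $|T|\le3$.

If a random variable $z$ has density $\eta$, then $\phi_e(z)$ has density $\eta(\phi_e^{-1}(t))q_e(t)$. Given either seed, $u-v$ has density at most $1$, and the colors agree with probability $1/M$, independently of $u-v$ and the coin. Since $q_{\pm1}\le3M/4$ and $q_0\le3/2$, the conditional density of $T$ is at most $9/4$. This proves (A3).

The density of $u-v$ is $1/5$ on $[-2,2]$, and each $\phi_e$ maps that interval onto itself. Under $P_\pm$, the density of $T$ on $[-2,2]$ is therefore

$$\frac15\Big[\frac1M\Big(\bar q(t)\pm\frac M4c^r\psi(t/c)\Big)+\frac{M-1}Mq_0(t)\Big]=\frac15\pm\frac{c^r}{20}\psi(t/c).$$

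On $(-2,2)^p$ it follows that

$$g_1(\theta)=\theta_1\mp\frac{c^r}{20}\psi(\theta_1/c),\qquad g_i(\theta)=\theta_i\quad(i>1).$$

These functions and their derivatives up to order $r$ are bounded uniformly in $c\le1$. For small $c$, the Hessian is at least $I/2$. The gradient vanishes at the stated points, because $\psi=1$ on $[-1/10,1/10]$. This proves (A1).

For $x=(u,\alpha)$ and $x'=(u',\alpha')$,

$$|T(x,y)-T(x',y)|\le2|u-u'|+2\tau\,1\{\alpha\ne\alpha'\}.$$

Divide the range of $u$ into at most $5/\epsilon$ intervals of length at most $\epsilon/4$. If $\epsilon\ge4\tau$, these give a cover as required in (A4). If $\epsilon<4\tau$, divide also by color. For $M\le M_D$ we have $M\le3c^{1/D-1}$ and $\tau\le2c^{1/D}$, so the number of sets is at most

$$5M/\epsilon\le5M(4\tau)^{D-1}\epsilon^{-D}\le15\cdot8^{D-1}\epsilon^{-D}.\qquad\square$$

Say that a run *exposes* its coin if its colors agree and $|u-v|\le\tau$. The output of any other run does not depend on the coin. Let $S$ be the number of distinct coins exposed by an algorithm.

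**Lemma A.6.** *Let $c$ be sufficiently small. If an algorithm stops almost surely under both simulations and $c^{2r}E_+[S]\le1/8$, then its mean square error is at least $c^{2r}/1600$ under one of them.*

*Proof.* Let $W$ consist of the algorithm's randomization and all positions and colors. Its distribution is the same under $P_+$ and $P_-$. Given $W$, the execution can be reproduced by inspecting each coin when it is first exposed.

The choice of the next coin, and the decision to stop, depend only on $W$ and the coins already inspected. The inspected values thus form an i.i.d. sequence observed up to the stopping time $S$. By Wald's identity for the log likelihood ratio, the Kullback–Leibler divergence between the two distributions of $W$ and these values is

$$E_+[S]\;c^r\log\frac{1+c^r}{1-c^r}\le4c^{2r}E_+[S]\le\frac12 .$$

Pinsker's inequality bounds total variation distance by the square root of half the divergence (Tsybakov 2009, Chapter 2). Hence the two error probabilities of any test based on $\hat\theta$ sum to at least $1/2$.

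Apply this to the test that selects the minimizer nearer to $\hat\theta$. Under one of the simulations, $\|\hat\theta-\theta^*\|\ge c^r/20$ with probability at least $1/4$. □

**Lemma A.7.** *Suppose the expected number of runs under $P_+$ is at most $n$. Then $E_+[S]\le2n/M$. If $M=2$ and $c\le1/4$, then also $E_+[S]\le Cn/\log(1/c)$.*

*Proof.* Let $n_j$ be the number of runs using $Y_j=(v_j,\beta_j,\xi_j)$, so that $\sum_jE_+[n_j]\le n$.

For the first bound, condition on the algorithm's randomization and on all seed components except $\beta_j$. Consider the fictitious execution in which every run using $Y_j$ is answered as if the colors differed. Let $\alpha^{(1)},\ldots,\alpha^{(h)}$ be the distinct colors paired with $Y_j$ in this execution, in order of first appearance. Here $0\le h\le M$, and the list does not depend on $\beta_j$.

The real execution requests the same runs up to and including the first one that pairs $Y_j$ with its own color. The conditional probability that $\xi_j$ is exposed is therefore at most $h/M$. For $k\le h$, we also have $n_j\ge k$ whenever $\beta_j\notin\{\alpha^{(1)},\ldots,\alpha^{(k-1)}\}$. The conditional mean of $n_j$ is thus at least

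$$\sum_{k=1}^h\Big(1-\frac{k-1}M\Big)\ge\frac h2 .$$

It follows that $P_+(\xi_j\text{ is exposed})\le2E_+[n_j]/M$. Summing over $j$ proves the first bound.

Now let $M=2$, so that $\tau=c$. Condition on the randomization and on all seed components except $v_j$. This determines whether $Y_j$ is ever used. Each output is $f_0(\theta)$ plus one bit. Hence the first seed in the $i$th run using $Y_j$ is determined by the $i-1$ earlier bits from $Y_j$.

The first $k$ runs using $Y_j$ therefore draw their first seeds from a set of fewer than $2^k$ seeds that does not depend on $v_j$. Exposure in these runs requires $v_j$ to lie within $c$ of the position of one of them, which has probability at most $2^kc$. Consequently,

$$P_+(\xi_j\text{ is exposed})\le2^kc\,P_+(n_j\ge1)+P_+(n_j>k)\le\Big(2^kc+\frac1{k+1}\Big)E_+[n_j].$$

Take $k=\lfloor\frac12\log_2(1/c)\rfloor$ and sum over $j$. □

**Proof of Theorem 2.2.** For the upper bound, stop the algorithm of Corollary 2.1 at the largest $k$ for which its bound on expected cost is at most $n$. If $D>1$, this gives $k\asymp n^{1/(4r+2-2/D)}$. If $D=1$, it gives $k^{4r}\asymp n/\log n$. Substitution in $Ck^{-4r}$ gives the orders in (2.5).

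For the lower bound with $D>1$, take

$$c=(16n)^{-1/(2r+1-1/D)},\qquad M=M_D .$$

For large $n$ we have $\tau\le1$, and both simulations belong to $\mathcal C$ by Lemma A.5. Lemma A.7 gives

$$c^{2r}E_+[S]\le2nc^{2r+1-1/D}=1/8.$$

Lemma A.6 then yields $R_n\ge c^{2r}/1600$.

For $D=1$, take $M=2$ and $c^{2r}=\delta\log n/n$, where $0<\delta\le1$ is a constant. For large $n$, $\log(1/c)\ge(\log n)/(4r)$. The second part of Lemma A.7 gives $c^{2r}E_+[S]\le C\delta$. Choose $\delta$ so that this is at most $1/8$, and apply Lemma A.6. □

**Proof of Theorem 2.3.** The bound $E[G^2]\le C/c$ requires only (A2) and either half of (A3). Lemma A.4, with $v_k=C/c_k$ and $\nu=2r/(2r+1)$, therefore gives the upper bound in every case. Each iteration uses one preassigned pair and at most $r+1$ runs.

For the lower bounds, take $c=(32n)^{-1/(2r+1)}$. By Lemma A.6, it suffices to find admissible simulations with $E_+[S]\le4cn$.

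For (i), use (3.1) with $M=2$. Each preselected pair has $|u-v|\le c$ with probability $2c/5$. Hence $E_+[S]\le cn$, however often the pairs are run.

For (ii), again take $M=2$, but put all five components $(u,\alpha,v,\beta,\xi)$ in one seed and let $f$ ignore the other. The loss and the proof of Lemma A.6 are unchanged. If the second seed carries the components, then (A3)(a) holds and (A4) holds with a single set. If the first seed carries them, then (A3)(b) holds, and grouping seeds by the value of $T\in[-3,3]$ gives (A4) with at most $7/\epsilon$ sets.

In either version, the event that a given seed is ever used is independent of its contents. Its coin can be exposed only if $|u-v|\le c$. Thus $E_+[S]\le cn$.

For (iii), use (3.1) with $M=\lfloor1/c\rfloor$, so that $\tau\le1$. Lemma A.5 gives (A1)–(A3), and Lemma A.7 gives $E_+[S]\le2n/M\le4cn$. □
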